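# Spectral Exactness of Random Projection Collocation for the Stability Analysis of PDEs: Dimension Four Is Critical

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when collocation with Gaussian random features computes the true spectrum of a linearized elliptic partial differential equation (PDE). The scheme is the weight-space shift-invert method of Fabiani, Kavousanakis, Siettos and Kevrekidis. The features have a Sobolev covariance, as do Gaussian random projections of a suitable wide sigmoid layer. In dimensions $d\le3$ we prove that consistency alone suffices: every eigenvalue is found with its multiplicity, no spurious eigenvalue persists in a bounded set, and simple eigenvalues converge at an explicit rate. This holds for overdetermined, square and underdetermined systems, with or without truncation of singular values, and without self-adjointness or separation of the points. The statement is false for every $d\ge4$. With $M$ quasi-uniform points, $N\ge M$ features and no truncation, the spectrum is recovered if and only if $N-M+1\gg M^{1-4/d}$. For square systems and $d\ge5$, spurious eigenvalues fill the plane with a uniform density of order $M^{1-4/d}$, so every steady state is reported as unstable. We also prove two exactness results for single-hidden-layer sigmoid networks.

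· Stability analysis · Random projection neural networks · Spectral pollution · Shift-invert methods · Random matrix pencils

· 65N25 · 65N35 · 60B20

## 1 Introduction

Physics-informed neural networks [1] solve PDEs by minimizing residuals at collocation points. In random projection neural networks (RPNNs) the hidden parameters are sampled once and only the output weights are computed. Each Newton step is then a linear least-squares problem, which makes the continuation of solution branches affordable [2].

A bifurcation diagram also requires the stability of each branch. Fabiani et al. (2026) [3] write the linearized problem as a rectangular pencil in weight space and reduce it to a square problem by shift-invert with a truncated singular value decomposition (SVD). They prove that an associated square pencil is almost surely regular and that the singular values of the collocation matrix decay rapidly. Their experiments, in one and two dimensions, show accurate leading eigenvalues and no spurious ones. Whether the computed eigenvalues converge to those of the PDE is left open. Hashemi, Nakatsukasa and Trefethen [4] point out the same lack of guarantees for their related rectangular methods.

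Classical spectral approximation theory [5] starts from uniform control of the discrete solution operator. No such control is available here. The system may be square, the points may cluster, the boundary rows may be far outnumbered by the interior rows, and the truncation may cut the singular values anywhere.

We show that for Gaussian features this control is unnecessary precisely when $d\le3$, that is, when the resolvent is a Hilbert–Schmidt operator. Theorem 2 is the positive result. Theorem 3 gives the sharp number of additional features needed when $d\ge4$, and Theorem 4 describes the spurious spectrum of the square scheme. The main new tool is a norm that weights each singular direction of the collocation matrix by its *rank* in the ordering of the singular values. In this norm, the truncated least-squares solver obeys bounds that do not depend on its conditioning.

Among earlier studies, the closest convergence results are those of Ming and Yu [6, 7]. Their eigenvalue theorems concern Galerkin discretizations of symmetric coercive forms, for which the min–max principle excludes spurious eigenvalues. The collocation analyses in [8, 9] concern source problems, and [10] uses a Gaussian posterior covariance as an eigenvalue indicator. For $N\ge M$ without truncation, our matrix is, up to transposition, a sketched Rayleigh–Ritz matrix [11]. Shao [12] and the preprint [13] analyze individual Ritz values of such matrices. Here the subspace dimension diverges, and all other eigenvalues must be excluded or counted.

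We borrow several techniques. Gaussian pencils are studied in [14, 15], and their logarithmic potential is computed by Gram–Schmidt in [16]. Excluding eigenvalues by a second moment of the characteristic polynomial is an idea from [17]. Comparing a truncated SVD with a trial coefficient vector follows [18, 19].

Section 2 introduces the features. Section 3 states the results and sketches their proofs, Section 4 applies them to an example, and Section 5 concludes. Complete proofs are in Appendices A–D.

### Notation

We consider sequences of discretizations with $M\to\infty$ and suppress the sequence index. We write $X=O_P(a)$ if $X/a$ is bounded in probability, and "w.h.p." for "with probability tending to one". Constants $c,C>0$ do not depend on the discretization. Real spaces are complexified when needed.

| Symbol | Description |
|---|---|
| $M$, $N$ | numbers of collocation points and of features |
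| $h$, $\tau$, $\sigma$ | fill distance, truncation tolerance, shift |
| $\lvert\cdot\rvert$ | Euclidean norm |
| $\lVert\cdot\rVert$ | norm of the space $H$ below, or operator norm |
| $\lVert\cdot\rVert_{\rm HS}$, $\mathrm{sv}_j$ | Hilbert–Schmidt norm, $j$-th largest singular value |
| $P^\perp$ | $I-P$, for an orthogonal projection $P$ |

## 2 Preliminaries on Random Projection Features

Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain. Fix an integer $s\ge4$ with
$$\nu:=s-2-d/2>0,$$
and let $H$ be $H^s(\Omega)$ with any equivalent inner product.

**Definition 2.1.** *Gaussian features* are independent centered real Gaussian fields $\psi_1,\dots,\psi_N$ whose reproducing kernel Hilbert space is $H$. Thus $\mathbb E\,\ell(\psi_j)^2=\|\ell\|^2$ for $\ell\in H^*$.

For any deterministic orthonormal basis $(e_i)$ of $H$ we have $\psi_j=\sum_i\xi_{ij}e_i$, where the vectors $\xi_i=(\xi_{ij})_j\in\mathbb R^N$ are independent and standard Gaussian. We write $\Xi w=\sum_jw_j\psi_j$. Although $\Xi w\notin H$, the operator $Z\Xi=\sum_i(Ze_i)\xi_i^\top$ is well defined for every deterministic Hilbert–Schmidt operator $Z$ on $H$.

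Matérn fields are one example. Another comes from the logistic sigmoid $\operatorname{sig}(y)=1/(1+e^{-y})$.

**Proposition 1 (A sigmoid layer with Sobolev covariance).** *Let $\overline\Omega\subset B(0,\rho)$ and $\phi(x)=\operatorname{sig}(t(\omega\cdot x-\beta))$. Take $\omega$ uniform on the unit sphere, $\beta$ uniform on $[-\rho-1,\rho+1]$, and $t$ with density proportional to $t^{d-2s}$ on $[1,\infty)$, independently. Then $(\mathbb E\,\ell(\phi)^2)^{1/2}$ is an equivalent norm on $H^s(\Omega)^*$.*

The proof is in Appendix D. Now draw $n$ such neurons and project them with a standard Gaussian matrix:
$$\psi_j=n^{-1/2}\sum_{l=1}^nG_{lj}\phi_l,\qquad j=1,\dots,N.$$
Given the neurons, these features are Gaussian, and their covariance converges as $n\to\infty$ (the wide limit of [20]). The joint law of any finite set of their values and derivatives therefore converges in total variation to that of Definition 2.1. Hence Theorems 2–4 also hold for these finite networks, provided $n$ grows fast enough.

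## 3 Methods and Main Results

### 3.1 Problem setting

Let $\mathcal L$ be a real, uniformly elliptic, second-order operator with coefficients in $C^\infty(\overline\Omega)$, such as the linearization of a PDE at a smooth steady state. It need not be self-adjoint. Let $\mathcal B$ be a Dirichlet, Neumann or Robin boundary operator with smooth coefficients. We study
$$\mathcal Lu=\lambda u\ \text{ in }\Omega,\qquad \mathcal Bu=0\ \text{ on }\partial\Omega. \tag{1}$$
Fix a real shift $\sigma$ that is not an eigenvalue, and put $\mathcal L_\sigma u=((\mathcal L-\sigma)u,\mathcal Bu)$. The resolvent $\mathcal R:H\to H$ is defined by $\mathcal L_\sigma\mathcal Rf=(f,0)$. With $z=\lambda-\sigma$, Eq. (1) reads $u=z\mathcal Ru$. Let $\mathcal Z$ be the set of these values $z$, counted with algebraic multiplicity.

Choose $M$ distinct deterministic points, some in $\Omega$ and some on $\partial\Omega$. Let $h$ be the larger of the fill distances of the interior points in $\Omega$ and of the boundary points in $\partial\Omega$. We assume $h\to0$. The points are *quasi-uniform* if their mutual distances are at least $ch$, in which case $M\asymp h^{-d}$.

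Let $\mathcal Au\in\mathbb R^M$ list the values of $(\mathcal L-\sigma)u$ at the interior points and of $\mathcal Bu$ at the boundary points. Then $\mathcal A\mathcal Ru$ lists the interior values of $u$, followed by zeros. The matrices of [3] are therefore
$$\mathbf A=\mathcal A\Xi,\qquad \mathbf B=\mathcal A\mathcal R\Xi,\qquad \mathbf T=\mathbf A_\tau^\dagger\mathbf B, \tag{2}$$
where $\mathbf A_\tau^\dagger$ inverts the singular values exceeding $\tau\ge0$ and discards the others. The *computed eigenvalues* are the numbers $\sigma+z$ with $\det(I-z\mathbf T)=0$.

**Definition 3.1.** The scheme is *spectrally exact* if, for each disc whose boundary contains no eigenvalue of Eq. (1), w.h.p. the disc contains as many computed as true eigenvalues, counted with algebraic multiplicity.

### 3.2 Spectral exactness in dimensions one to three

**Theorem 2 (Consistency implies exactness).** *Let $d\le3$ and let the features be Gaussian. Suppose that, for some $c>0$,*
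$$\varepsilon:=h^{\nu}+M^{1/2}N^{-(s-2)/d}+\tau N^{-1/2}=O(M^{-c}). \tag{3}$$
*Then the scheme is spectrally exact. Each algebraically simple eigenvalue is computed with error $O_P(M^\eta\varepsilon)$, for every $\eta>0$.*

The three terms in Eq. (3) are the sampling, approximation and truncation errors. The condition holds whenever $h$ is bounded by a negative power of $M$, $\tau$ is bounded, and $N\ge M^a$ with $a>d/(2s-4)$. Since $d/(2s-4)<1$, this includes $N\ll M$, $N=M$ and $N\gg M$. It includes both a fixed tolerance and $\tau=0$.

*Sketch of the proof.* We split $\mathcal R$ into its restriction to the directions that $\mathcal A$ resolves and a remainder $X$. For $d\le3$, $X$ has small Hilbert–Schmidt norm. In the singular basis of $\mathcal A$, the diagonal of $X$ only rescales the rows of $\mathbf A$. Its off-diagonal entries are multiplied by independent signs and contribute $O_P(\|X\|_{\rm HS}\log M)$ in the rank-weighted norm. Eliminating $X$ leaves a small perturbation of a compression of $\mathcal R$. The complete proof is in Appendix B. ∎

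### 3.3 The sharp threshold and the spurious spectrum

**Theorem 3 (Sharp number of features).** *Let $d\ge1$. Suppose that the features are Gaussian, the points are quasi-uniform, $N\ge M$ and $\tau=0$. The scheme is spectrally exact if and only if*
$$\frac{N-M+1}{M^{1-4/d}}\longrightarrow\infty .$$

Eq. (3) holds under these hypotheses. Taking $N=M$ shows that Theorem 2 fails in every dimension $d\ge4$.

**Theorem 4 (Spurious spectrum of the square scheme).** *In the setting of Theorem 3, let $N=M$. Put $\gamma=\|P\mathcal RP^\perp\|_{\rm HS}$, where $P^\perp$ projects onto $\ker\mathcal A$. Then $\gamma^2\asymp M^{1-4/d}$, and the following hold.*

*(a) If $d=4$, every real open interval free of true eigenvalues contains a computed eigenvalue with probability bounded away from zero for large $M$.*

*(b) If $d\ge5$, then for every disc $U\subset\mathbb C$,*
$$\gamma^{-2}\,\#\{\text{computed eigenvalues in }U\}\longrightarrow\frac{\operatorname{area}(U)}{\pi}\quad\text{in probability}.$$

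*Sketch of the proofs.* A function in $\ker\mathcal A$ is invisible to $\mathbf A$ but not to $\mathbf B$. The components of the features in this kernel add an independent Gaussian matrix to a convergent discretization of $\mathcal R$. About $M$ directions each contribute an amplitude $h^2$, so the total variance is $Mh^4\asymp M^{1-4/d}$. A second moment of the determinant gives sufficiency. Necessity follows from a sign change when $d=4$ and from Jensen's formula when $d\ge5$. Part (b) follows by computing the logarithmic potential. See Appendix C. ∎

### 3.4 Single-hidden-layer sigmoid networks

The next result needs no Gaussian projection. Part (a) covers the usual sigmoid RPNN once its rows carry quadrature weights. Part (b) shows that exactness of a square, untruncated scheme for $d\le3$ also occurs with sigmoid neurons, if they are chosen by volume sampling [21].

**Proposition 5 (Exactness for sigmoid neurons).** *The scheme is spectrally exact in each of the following cases.*

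*(a) The dimension is arbitrary, and $\psi_j(x)=\operatorname{sig}(\alpha_j\cdot x+\beta_j)$ with independent parameters from a fixed law whose support is compact and has nonempty interior. Each row of $\mathbf A$ and $\mathbf B$ is multiplied by the square root of the measure of its point's Voronoi cell in $\Omega$ or $\partial\Omega$. Moreover, $N\to\infty$ and $h^\kappa\le\tau N^{-1/2}\to0$ for some fixed $\kappa>0$.*

*(b) $d\le3$, $N=M$ and $\tau=0$. The joint law of the neurons has density proportional to $(\det\mathbf A)^2$ with respect to the product of the laws in Proposition 1.*

The proof is in Appendix D.

## 4 Case Study: the Allen–Cahn Equation

Consider $u_t=\Delta u+u-u^3$ on the unit ball with Neumann conditions. The state $u\equiv1$ has $\mathcal L=\Delta-2$, so it is linearly stable in every dimension. Use Gaussian features, quasi-uniform points and $\tau=0$, and inspect the computed eigenvalues in a fixed disc centered at the origin. Theorems 3 and 4 give the following.

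| Dimension | Verdict for $N=M$ | Exactness for $N\ge M$ |
|---|---|---|
| $d\le3$ | stable w.h.p. | always |
| $d=4$ | unstable with probability bounded below | iff $N-M\to\infty$ |
| $d\ge5$ | w.h.p. $\asymp M^{1-4/d}$ unstable modes | iff $N-M\gg M^{1-4/d}$ |

These false instabilities occur in exact arithmetic, for a pencil that is almost surely regular, and for every admissible smoothness $s$. A vanishing proportion of additional features removes them.

## 5 Conclusion

With Gaussian features and $d\le3$, random projection collocation gives the correct spectrum on bounded sets under a consistency condition alone. From $d=4$ on it does not, and we have found the exact surplus of features that restores it.

The analysis concerns scalar operators on smooth domains, linearized at the exact steady state, and it does not model rounding. Independently sampled sigmoid neurons without truncation remain open, as does the sharp condition for $N<M$ when $d\ge4$.

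# Appendix

## A Auxiliary estimates

We use two standard facts.

**(F1) Elliptic regularity** [22]. Let $o\in\{0,1\}$ be the order of $\mathcal B$. For $t\ge2$, $\mathcal L_\sigma$ is an isomorphism from $H^t(\Omega)$ onto $H^{t-2}(\Omega)\times H^{t-o-1/2}(\partial\Omega)$. Its inverse extends to a compact map $L^2(\Omega)\times L^2(\partial\Omega)\to L^2(\Omega)$. In particular, $\|\mathcal Ru\|\le C\|u\|_{H^{s-2}}$. Since $\mathcal R$ maps $H$ into $H^{s+2}$, also $\mathrm{sv}_j(\mathcal R)\le Cj^{-2/d}$.

**(F2) Sampling inequalities** [23]. For $t>d/2$ and small $h$,
$$\|f\|_{L^\infty}\le C\Big(\max_i|f(x_i)|+h^{t-d/2}\|f\|_{H^t}\Big).$$
If $f$ vanishes at the points, then $\|f\|_{L^2}\le Ch^t\|f\|_{H^t}$. By interpolation, $\|f\|_{H^{t-2}}\le Ch^2\|f\|_{H^t}$ in that case, provided $t\ge2$. Using charts, the same holds on $\partial\Omega$ with $d-1$ in place of $d$.

Functions supported near single points show that $\mathcal A$ is onto. Let $a_1\ge\dots\ge a_M>0$ be its singular values and $e_1,\dots,e_M$ its right singular vectors. Complete these to an orthonormal basis of $H$, and set $a_i=0$ for $i>M$. An orthogonal change of coordinates in $\mathbb R^M$ does not alter $\mathbf T$. For Gaussian features we may thus assume that $\mathbf A$ has rows $a_i\xi_i^\top$.

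**Lemma 6.**

*(a) $\|u\|_{L^2}\le C(|\mathcal Au|+h^\nu\|u\|)$ for $u\in H$.*

*(b) $\sum_{i>n}a_i^2\le CMn^{-2\nu/d}$ and $a_n\le CM^{1/2}n^{-(s-2)/d}$.*

*(c) Let $P$ project onto the span of the $e_i$ with $a_i>\theta$, where $0\le\theta\to0$. Then*
$$\|\mathcal RP^\perp\|\le C(\theta+h^\nu)^{2/s},\qquad \|\mathcal RP^\perp\|_{\rm HS}\le C(\theta+h^\nu)^{(4-d)/(2s)}\ \text{ if }d\le3 .$$
*Put $\mathbf R_0=P\mathcal R|_{PH}$. For large $M$, $(I-z\mathbf R_0)^{-1}$ is uniformly bounded on any given compact subset of $\mathbb C\setminus\mathcal Z$. In a disc whose boundary avoids $\mathcal Z$, $\det(I-z\mathbf R_0)$ eventually has as many zeros as $\mathcal Z$ has points.*

*Proof.* By (F2), $\|\mathcal L_\sigma u\|_{L^\infty}\le C(|\mathcal Au|+h^\nu\|u\|)$. With (F1) this gives (a).

For (b), take at most $n$ auxiliary points with fill distance $O(n^{-1/d})$. The functions $u$ for which $\mathcal L_\sigma u$ vanishes at these points form a subspace of codimension at most $n$. On it, each of the $M$ collocation functionals has norm $O(n^{-\nu/d})$. This gives the first bound. The second follows from $na_{2n}^2\le\sum_{i>n}a_i^2$.

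For (c), a unit vector $u\in P^\perp H$ satisfies $\|u\|_{L^2}\le C(\theta+h^\nu)$ by (a). Interpolation gives $\|\mathcal Ru\|\le C\|u\|_{H^{s-2}}\le C\|u\|_{L^2}^{2/s}$. If $d\le3$ and $\delta=\|\mathcal RP^\perp\|$, then
$$\|\mathcal RP^\perp\|_{\rm HS}^2\le\sum_j\min(\delta^2,Cj^{-4/d})\le C\delta^{2-d/2}.$$
Finally, $\mathcal RP\to\mathcal R$ in norm, and $\mathcal RP$ is block triangular with diagonal blocks $\mathbf R_0$ and $0$. The remaining claims follow from norm convergence of resolvents and spectral projections. ∎

The next lemma lets us sum dependent heavy-tailed variables.

**Lemma 7.** *Let $q$ be a random continuous Hilbert seminorm on a real Hilbert space with orthonormal basis $(e_i)$. Suppose that $\mathbb P\{q(v)^2>t\}\le\varphi(t)$ for every deterministic unit vector $v$. Then, for summable deterministic $c_i\ge0$,*
$$\mathbb P\Big\{\sum c_iq(e_i)^2>2t^2\sum c_i\Big\}\le12\,(\varphi(t)+1/t).$$

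*Proof.* Let $\zeta=\sum\sqrt{c_i}\,g_ie_i$, with standard Gaussians $g_i$ independent of each other and of $q$. Given $q$, the quadratic form $q(\zeta)^2$ has mean $S=\sum c_iq(e_i)^2$ and second moment at most $3S^2$. By the Paley–Zygmund inequality, it is at least $S/2$ with conditional probability at least $1/12$. Conditioning on $\zeta$ instead, and applying Markov's inequality to $\|\zeta\|^2$, gives $\mathbb P\{q(\zeta)^2>t^2\sum c_i\}\le\varphi(t)+1/t$. ∎

## B Proof of Theorem 2

Set
$$Y=\mathbf A_\tau^\dagger\mathcal A,\qquad Q=\mathbf A\mathbf A_\tau^\dagger,\qquad p=\max(N-M,0),\qquad\Lambda=1+\log M .$$
Then $\mathbf T=Y\mathcal R\Xi$, and $Q$ is an orthogonal projection with $\|Q^\perp\mathbf A\|\le\tau$.

Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $\mathbf W=\mathbf A^\top\mathbf A=\sum a_i^2\xi_i\xi_i^\top$. Choose orthonormal eigenvectors $v_k$ as measurable functions of $\mathbf W$. Almost surely, $\mu_k>0$ exactly when $k>p$. With $n_k=\max(k,p+1)$, define
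$$\mathbf D=\sum_{k=1}^Nn_kv_kv_k^\top,\qquad [b]^2=\sum_{k=1}^Nb^*(\mathbf A\mathbf A^\top+\mu_{n_k}I)^{-1}b\quad(b\in\mathbb C^M).$$
The rank-weighted norm of $w$ is $|\mathbf D^{1/2}w|$. Note that $\sum_k1/n_k\le\Lambda$.

Let $\mathcal F$ be the $\sigma$-field generated by the matrices $\xi_i\xi_i^\top$, $i\le M$. Given $\mathcal F$, all the $\xi_j$ are independent and symmetric. Changing the signs of the $\xi_i$ changes the signs of the rows of $\mathbf A$. Hence $\mathbf D$ and the numbers $[\mathcal Ae_i]$ are $\mathcal F$-measurable.

**Lemma 8 (Bounds independent of conditioning).** *The following hold uniformly in $(a_i)$, $N$ and $\tau$.*

*(a) $|\mathbf D^{1/2}\mathbf A_\tau^\dagger b|^2\le2[b]^2$. Also, $|\mathbf D^{1/2}\mathbf A_\tau^\dagger b'|^2\le2[b]^2$ whenever $|b'|\le|Q^\perp b|$.*

*(b) $\sum c_i[\mathcal Ae_i]^2=O_P(\Lambda\sum c_i)$ for deterministic $c_i\ge0$.*

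*(c) $\Theta:=\sup_j\mathbb E[\xi_j^\top\mathbf D^{-1}\xi_j\mid\mathcal F]=O_P(\Lambda)$.*

*Proof.* (a) Let $l$ be an index retained by the truncation. Then $n_l=l$, and $\mu_{n_k}\le\mu_l$ for $k\le l$. Therefore
$$\sum_k\frac1{\mu+\mu_{n_k}}\ge\frac{l}{2\mu_l}\qquad(0\le\mu\le\mu_l).$$
Taking $\mu=\mu_l$ and expanding $b$ in left singular vectors gives the first bound. On the range of $Q^\perp$, all eigenvalues of $\mathbf A\mathbf A^\top$ are at most $\mu_l$. Thus $2[b]^2\ge(l/\mu_l)|Q^\perp b|^2$. The maximum of $l/\mu_l$ over retained indices is $\|\mathbf D^{1/2}\mathbf A_\tau^\dagger\|^2$, which gives the second bound.

(b) Fix a real unit vector $v\in H$ with $b=\mathcal Av\ne0$. Write $\Xi=v\xi^\top+\Xi'$, with $\xi$ standard Gaussian and independent of $\Xi'$. Then
$$\mathbf A=b\zeta^\top+\mathbf A',\qquad \mathbf A'=(I-bb^\top/|b|^2)\mathbf A,$$
where $\mathbf A'$ and $\zeta-\xi$ depend only on $\Xi'$.

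For $n>p$, let $\zeta_n$ be the projection of $\zeta$ onto the span of the $n$ lowest eigenvectors of $\mathbf A'^\top\mathbf A'$, and put $w=\zeta_n/|\zeta_n|^2$. Since $\zeta^\top w=1$ and $\mathbf A'^\top\mathbf A'\preceq\mathbf W$, we have $|b-\mathbf Aw|^2=|\mathbf A'w|^2\le\mu_n|w|^2$. Hence
$$b^\top(\mathbf A\mathbf A^\top+\mu_nI)^{-1}b=\min_{w'}\Big(|w'|^2+\frac{|b-\mathbf Aw'|^2}{\mu_n}\Big)\le\frac2{|\zeta_n|^2}.$$
Given $\Xi'$, $|\zeta_n|^2$ is noncentral chi-squared, so it stochastically dominates $\chi_n^2$. The terms of $[b]^2$ with $n_k\ge3$ thus have means at most $6/n_k$. At most two terms remain, and each is dominated by $2/\chi_1^2$. It follows that $\mathbb P\{[\mathcal Av]^2>t\Lambda\}\le Ct^{-1/2}$, and Lemma 7 applies.

(c) Define $\mathbf D_j$ from $\mathbf W_j=\mathbf W-a_j^2\xi_j\xi_j^\top$ as $\mathbf D$ was defined from $\mathbf W$, with the same $n_k$. Among symmetric matrices $O$ with eigenvalues $(1/n_k)$, the trace $\operatorname{tr}(O\mathbf W)$ is minimized by $\mathbf D^{-1}$, which pairs large weights with small eigenvalues. Likewise $\mathbf D_j^{-1}$ minimizes $\operatorname{tr}(O\mathbf W_j)$. So
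$$\operatorname{tr}(\mathbf D^{-1}\mathbf W)\le\operatorname{tr}(\mathbf D_j^{-1}\mathbf W),\qquad \operatorname{tr}(\mathbf D_j^{-1}\mathbf W_j)\le\operatorname{tr}(\mathbf D^{-1}\mathbf W_j).$$
Adding these gives $\xi_j^\top\mathbf D^{-1}\xi_j\le\xi_j^\top\mathbf D_j^{-1}\xi_j$ for $j\le M$. Since $\mathbf D_j$ is independent of $\xi_j$,
$$\mathbb E\exp\big(\tfrac14\xi_j^\top\mathbf D^{-1}\xi_j\big)\le\prod_k\big(1-\tfrac1{2n_k}\big)^{-1/2}\le e^{\Lambda/2}.$$
A union bound handles $j\le M$. For $j>M$, the conditional mean is $\operatorname{tr}\mathbf D^{-1}\le\Lambda$. ∎

By (c) and conditional orthogonality of the $\xi_j$, every deterministic Hilbert–Schmidt operator $Z$ satisfies
$$\|Z\Xi\mathbf D^{-1/2}\|_{\rm HS}=O_P(\Lambda^{1/2}\|Z\|_{\rm HS}). \tag{4}$$

**Lemma 9 (Small Hilbert–Schmidt operators create no eigenvalues).** *Let $X,Z$ be deterministic real Hilbert–Schmidt operators on $H$ with $\Lambda\|X\|_{\rm HS}\to0$, and fix $r>0$. Then w.h.p. $I-zYX\Xi$ is invertible for all $|z|\le r$, and*
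$$\sup_{|z|\le r}\|\mathbf D^{1/2}(I-zYX\Xi)^{-1}YZ\|=O_P(\Lambda^{1/2}\|Z\|_{\rm HS}).$$

*Proof.* Split $X=X_0+X_1$ into its diagonal and off-diagonal parts in the basis $(e_i)$. Let $|z|\le2r$, and take $M$ so large that $2r\|X\|\le1/2$.

*Step 1: the diagonal part.* We have $\mathcal AX_0=\mathbf X\mathcal A$ with $\mathbf X=\operatorname{diag}(X_{11},\dots,X_{MM})$. Therefore $\det(I-zYX_0\Xi)=\det(I-z\mathbf XQ)\ne0$, and
$$Y_z:=(I-zYX_0\Xi)^{-1}Y=\mathbf A_\tau^\dagger(I-z\mathbf XQ)^{-1}\mathcal A.$$
Put $b_i=\mathcal Ae_i$ and $y_i=\mathbf D^{1/2}Y_ze_i$. Both vanish for $i>M$. From $(I-z\mathbf XQ)b_i=(1-zX_{ii})b_i+z\mathbf XQ^\perp b_i$ we obtain
$$(1-zX_{ii})(I-z\mathbf XQ)^{-1}b_i=b_i-b_i',\qquad b_i'=z(I-z\mathbf XQ)^{-1}\mathbf XQ^\perp b_i.$$
Here $|b_i'|\le|Q^\perp b_i|$, so Lemma 8(a) gives $|y_i|^2\le32[b_i]^2$.

*Step 2: the off-diagonal part.* Diagonal sign matrices commute with $\mathbf X$. Hence changing the sign of $\xi_i$ changes the sign of $y_i$ and leaves every other $y_j$ fixed. In the sum
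$$K_z:=\mathbf D^{1/2}Y_zX_1\Xi\mathbf D^{-1/2}=\sum_{i\ne j}X_{ij}\,y_i(\mathbf D^{-1/2}\xi_j)^\top,$$
terms belonging to different unordered pairs $\{i,j\}$ are therefore orthogonal given $\mathcal F$. This gives the first of the following bounds, and the second follows in the same way:
$$\mathbb E[\|K_z\|_{\rm HS}^2\mid\mathcal F]\le64\,\Theta\sum_{i,j}X_{ij}^2[b_i]^2,\qquad
\mathbb E[\|\mathbf D^{1/2}Y_zZ\|_{\rm HS}^2\mid\mathcal F]\le32\sum_{i,j}Z_{ij}^2[b_i]^2 .$$
By Lemma 8, the right sides are $O_P(\Lambda^2\|X\|_{\rm HS}^2)$ and $O_P(\Lambda\|Z\|_{\rm HS}^2)$. They do not depend on $z$. Cauchy's formula on $|z|=2r$ gives the same orders for the suprema of the squared norms over $|z|\le r$. In particular, $\sup_{|z|\le r}\|K_z\|=o_P(1)$.

Finally, $I-zYX\Xi=(I-zYX_0\Xi)(I-zY_zX_1\Xi)$. So this matrix is invertible w.h.p., and the operator in the statement equals $(I-zK_z)^{-1}\mathbf D^{1/2}Y_zZ$. ∎

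**Proof of Theorem 2.**

*Step 1: approximation.* We claim that
$$\|Q^\perp\mathcal A\|=O_P(\varepsilon). \tag{5}$$
This is a truncated form of the range-finder bound in [24]. Let $k=\lfloor N/2\rfloor$. Let $\Xi_k$ have rows $\xi_1^\top,\dots,\xi_k^\top$, and let $P_k$ project onto the span of $e_1,\dots,e_k$. The bounds for Gaussian matrices in [24, §10.1] and Lemma 6(b) give $\|\Xi_k^\dagger\|=O_P(N^{-1/2})$ and
$$\mathbb E\|\mathcal AP_k^\perp\Xi\|\le N^{1/2}a_{k+1}+\Big(\sum_{i>k}a_i^2\Big)^{1/2}\le CN^{1/2}\varepsilon .$$
For a unit vector $v$, take $w=\Xi_k^\dagger(\langle v,e_i\rangle)_{i\le k}$. Then $\mathcal Av=\mathbf Aw+\mathcal AP_k^\perp v-\mathcal AP_k^\perp\Xi w$. Hence
$$|Q^\perp\mathcal Av|\le a_{k+1}+(\tau+\|\mathcal AP_k^\perp\Xi\|)\|\Xi_k^\dagger\|,$$
which proves Eq. (5).

*Step 2: the resolved directions.* Fix $0<\eta<c$, put $\theta=M^\eta\varepsilon$, and take $P$ from Lemma 6(c). Then $X=\mathcal RP^\perp$ has $\|X\|_{\rm HS}=O(M^{-c'})$ for some $c'>0$. We have $\mathcal AP=\widehat P\mathcal A$ for a coordinate projection $\widehat P$. Since $\mathbf AY=Q\mathcal A$, and $|\mathcal Av|\ge\theta\|v\|$ on $PH$,
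$$\mathcal A(P-P\Xi Y)=\widehat PQ^\perp\mathcal A,\qquad \|P-P\Xi Y\|\le\|Q^\perp\mathcal A\|/\theta=o_P(1). \tag{6}$$

*Step 3: counting eigenvalues.* All estimates in this step are uniform on a fixed disc $|z|\le r$. Since $d\le3$, $\mathcal R$ is Hilbert–Schmidt. By Lemma 9, $V_z=(I-zYX\Xi)^{-1}Y\mathcal R$ exists w.h.p., and $\|\mathbf D^{1/2}V_z\|=O_P(\Lambda^{1/2})$. With Eq. (4),
$$\|X\Xi V_z\|=O_P(\Lambda\|X\|_{\rm HS})=o_P(1). \tag{7}$$
Because $\mathcal R=X+\mathcal RP$,
$$I-z\mathbf T=(I-zYX\Xi)(I-zV_zP\Xi).$$
So $\det(I-z\mathbf T)$ has the same zeros in the disc, with multiplicity, as $\det(I-zP\Xi V_z|_{PH})$. Moreover $V_z=Y(\mathcal R+zX\Xi V_z)$. Eqs. (6) and (7) then give
$$P\Xi V_z|_{PH}=\mathbf R_0+o_P(1)$$
in operator norm.

On a circle avoiding $\mathcal Z$, $(I-z\mathbf R_0)^{-1}$ is bounded. Thus, w.h.p., the linear homotopy between $I-z\mathbf R_0$ and $I-zP\Xi V_z|_{PH}$ is invertible on the circle. By the argument principle, the two determinants have equally many zeros inside it. Lemma 6(c) now proves spectral exactness.

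*Step 4: the rate.* Let $z_*\in\mathcal Z$ be simple, and let $z=z_*+o_P(1)$ be the corresponding zero. Take $w\ne0$ with $w=z\mathbf Tw$. Then $w=zV_zv$ with $v=P\Xi w\neq0$, and we normalize $\|v\|=1$. In particular $|\mathbf D^{1/2}w|=O_P(\Lambda^{1/2})$.

Put $f=z\mathcal R\Xi w$, so that $w=Yf$. By Eq. (7), $f=z\mathcal Rv+o_P(1)$. By Eq. (6), $v=P\Xi Yf=Pf+o_P(1)$. Hence
$$1-o_P(1)\le\|f\|=O_P(1),\qquad (I-z_*\mathcal R)f=o_P(1).$$
The operator $I-z_*\mathcal R$ has closed range, so $f$ is within $o_P(1)$ of the true eigenspace.

Let $\ell\ne0$ satisfy $\ell\mathcal R=\ell/z_*$. Since $z_*$ is simple, $\ell$ does not vanish on that eigenspace. So $|\ell(f)|$ is w.h.p. bounded below by a positive constant. A power of $\mathcal R$ maps $L^2$ into $H$, so $|\ell(u)|\le C\|u\|_{L^2}$. By Lemma 6(a) and Eq. (6),
$$\|\ell P^\perp\|\le C\theta,\qquad\|\ell(P\Xi Y-P)\|=O_P(\varepsilon).$$
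Since $\ell(f)=(z/z_*)\,\ell\Xi w$,
$$\Big(\frac{z_*}z-1\Big)\ell(f)=\ell(P\Xi Y-P)f-\ell P^\perp f+\ell P^\perp\Xi w .$$
By Eq. (4), the last term is $O_P(\theta\Lambda)$. Thus $|z-z_*|=O_P(M^\eta\varepsilon\Lambda)$. As $\eta$ can be taken arbitrarily small, the theorem follows. ∎

## C Proofs of Theorems 3 and 4

Here $\tau=0$ and $p=N-M\ge0$. Take $\theta=0$ in Lemma 6(c), so that $P^\perp$ projects onto $\ker\mathcal A$, and identify $PH$ with $\mathbb R^M$. Let $\Xi_M$ have rows $\xi_1^\top,\dots,\xi_M^\top$. Define
$$\mathbf E=(P\mathcal RP^\perp\mathcal R^*P)^{1/2},\qquad\mathbf E_z=(I-z\mathbf R_0)^{-1}\mathbf E,\qquad\mathbf S=(\Xi_M\Xi_M^\top)^{-1/2},$$
so that $\gamma=\|\mathbf E\|_{\rm HS}$.

We have $\mathbf T=\Xi_M^\dagger P\mathcal R\Xi$. In law, $P\mathcal R\Xi=\mathbf R_0\Xi_M+\mathbf EG'$, with $G'$ a standard Gaussian $M\times N$ matrix independent of $\Xi_M$. The matrix $G=G'\Xi_M^\top\mathbf S$ is standard Gaussian, $M\times M$, and independent of $\mathbf S$. Therefore
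$$\det(I-z\mathbf T)=\det(I-z\mathbf R_0-z\mathbf EG\mathbf S)=\det(I-z\mathbf R_0)\,F(z),\qquad F(z)=\det(I-z\mathbf S\mathbf E_zG). \tag{8}$$

We use two further published results.

**(F3)** [25, Theorem 3.2.11]. If $O$ is a deterministic real $M\times m$ isometry, then $(O^\top\mathbf S^2O)^{-1}$ is a standard Wishart matrix with $m+p$ degrees of freedom.

**(F4)** [26, Theorem 1.2]. For $j\le n/2$, the $j$-th smallest singular value of a standard Gaussian $n\times n$ matrix is at most $Cj/\sqrt n$ with probability at least $1-Ce^{-cj^2}$.

By (F3) with $m=1$, $|\mathbf Sv|^{-2}$ has the law $\chi^2_{p+1}$ for each unit vector $v$. Lemma 7 gives
$$\|\mathbf S\|_{\rm HS}^2=O_P(M/(p+1)). \tag{9}$$

**Lemma 10.** *Let the points be quasi-uniform, and put $m=\lfloor M/4\rfloor$.*

*(a) $ch^2\le\mathrm{sv}_m(\mathbf E)\le\|\mathbf E\|\le Ch^2$. Hence $\gamma^2\asymp Mh^4\asymp M^{1-4/d}$.*

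*(b) Let $Z$ be a deterministic real $M\times M$ matrix with $\mathrm{sv}_m(Z)\ge ch^2$, and let $p+k\le m/2$. Then $\mathrm{sv}_k(\mathbf SZ)\ge c'\gamma/(p+k)$ with probability at least $1-Ce^{-c''k^2}$.*

*Proof.* (a) For $u\in\ker\mathcal A$, (F2) and (F1) give $\|u\|_{H^{s-2}}\le Ch^2\|u\|$. Hence $\|\mathcal RP^\perp\|\le Ch^2$.

For the lower bound, note that only $O(h^{1-d})$ points lie within $h$ of the boundary. So at least $M/2$ points $x_i$ are centers of disjoint balls $B(x_i,c_0h)\subset\Omega$ that contain no other collocation point. Let $\chi$ be smooth, supported in the unit ball and equal to one near zero. Put
$$u_i(x)=\chi\Big(\frac{x-x_i}{c_0h}\Big)\big(1+\kappa_i|x-x_i|^2\big).$$
By ellipticity, there are uniformly bounded $\kappa_i$ with $((\mathcal L-\sigma)u_i)(x_i)=0$. Each combination $u=\sum t_iu_i$ then satisfies
$$u\in\ker\mathcal A,\qquad|\mathcal A\mathcal Ru|=|t|,\qquad\|u\|\le Ch^{d/2-s}|t|.$$
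Impose $\langle\mathcal Ru,e_i\rangle=0$ for $i\le m$. This leaves a subspace of dimension at least $m$. On it, Lemma 6(b) gives
$$|t|\le a_{m+1}\|P\mathcal Ru\|\le Ch^{s-2-d/2}\|P\mathcal Ru\|,$$
and therefore $\|P\mathcal Ru\|\ge ch^2\|u\|$.

(b) Choose an $M\times m$ isometry $O$ with $ZZ^\top\succeq c^2h^4OO^\top$. Then $\mathrm{sv}_k(\mathbf SZ)\ge ch^2\,\mathrm{sv}_k(\mathbf SO)$. By (F3), $1/\mathrm{sv}_k(\mathbf SO)$ is distributed as the $k$-th smallest singular value of a standard Gaussian $m\times(m+p)$ matrix. By interlacing, this is at most the $(p+k)$-th smallest singular value of its completion to a square Gaussian matrix. Apply (F4). ∎

**Lemma 11 (Gaussian determinants).**

*(a) For a deterministic complex square matrix $Z$ and a real standard Gaussian matrix $G$,*
$$\mathbb E|\det(I-ZG)-1|^2\le\sum_{k\ge1}\|Z\|_{\rm HS}^{2k}.$$

*(b) Let the $n\times n$ matrix $J$ have columns $b_j+Og_j$. Here $b_j$ and $O$ are deterministic and complex, $OO^*=I$, and the $g_j$ are independent real standard Gaussian vectors. Put $L=\log(n!/|\det J|^2)$. Then $\mathbb EL_+\le C\sqrt n$. If all $b_j=0$, then $\mathbb E|L|\le C(1+\log n)$.*

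*Proof.* (a) Expand in minors:
$$\det(I-ZG)=\sum_k(-1)^k\sum_{|\mathcal I|=|\mathcal J|=k}\det Z_{\mathcal I\mathcal J}\det G_{\mathcal J\mathcal I}.$$
Distinct minors of $G$ are orthogonal, and those of order $k$ have second moment $k!$. The sum of $|\det Z_{\mathcal I\mathcal J}|^2$ over minors of order $k$ is the $k$-th elementary symmetric function of the numbers $\mathrm{sv}_i(Z)^2$. It is at most $\|Z\|_{\rm HS}^{2k}/k!$.

(b) Apply Gram–Schmidt from the last column to the first. This gives $|\det J|^2=\prod_j|\Pi_j(b_j+Og_j)|^2$, where $\Pi_j$ is an orthogonal projection of rank $j$ determined by the later columns.

Given those columns, the $j$-th factor equals $(g_j-g_0)^\top K(g_j-g_0)$ plus a nonnegative constant, for some real $g_0$. Here $K=\operatorname{Re}(O^*\Pi_jO)$, so $0\preceq K\preceq I$ and $\operatorname{tr}K=j$. Diagonalizing $K$ shows that the factor stochastically dominates $g_j^\top Kg_j$.

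The matrix $K$ is a convex combination of real orthogonal projections of rank $j$. So, for convex decreasing $\varphi$, the conditional mean of $\varphi$ at this factor is at most $\mathbb E\varphi(\chi_j^2)$. Now
$$\mathbb E\log_+(j/\chi_j^2)\le Cj^{-1/2},\qquad\mathbb E\log(j/\chi_j^2)\le C/j.$$
Summing gives $\mathbb EL_+\le C\sqrt n$ and $\mathbb EL\le C(1+\log n)$. If all $b_j=0$, the $j$-th factor has conditional mean $j$. Then $\mathbb EL_-\le\mathbb Ee^{-L}=1$, and $|L|=L+2L_-$ completes the proof. ∎

**Proof of Theorem 3.**

*Sufficiency.* By Eq. (9) and Lemmas 6(c) and 10(a),
$$\|z\mathbf S\mathbf E_z\|_{\rm HS}^2=O_P(Mh^4/(p+1))=o_P(1),$$
uniformly on compact subsets of $\mathbb C\setminus\mathcal Z$. Condition on $\mathbf S$ and apply Lemma 11(a). The mean value inequality then shows that $F\to1$ in probability, uniformly on any circle avoiding $\mathcal Z$. Rouché's theorem, Eq. (8) and Lemma 6(c) give exactness.

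*Necessity.* If the condition fails, pass to a subsequence along which $p+1\le C\gamma^2$. This forces $d\ge4$.

*Case $d=4$.* Here $\gamma\asymp1$ and $p$ is bounded. Fix $z_0>0$ with $z_0\|\mathcal R\|\le1/2$, so that $|z|\le z_0$ contains no point of $\mathcal Z$ and no pole of $F$. Let $y_1\ge y_2\ge\cdots$ be the singular values of $z_0\mathbf S\mathbf E_{z_0}$.

Use Eq. (9), and Lemma 10(b) with a large fixed $k$. They give a constant $C_0$, independent of $z_0$, such that with probability at least $1/2$,
$$z_0/C_0\le y_1\le\Big(\sum y_i^2\Big)^{1/2}\le C_0z_0 .$$
Decrease $z_0$ so that $C_0z_0\le1/10$, and condition on a matrix $\mathbf S$ in this event. By orthogonal invariance, $F(z_0)$ has the law of
$$\det(I-\operatorname{diag}(y)G)=F_0-y_1G_{11}F_1,$$
where $(F_0,F_1)$ is independent of $G_{11}$. The term $F_0$ is the average of the determinant over $G_{11}$, and $F_1$ is a principal minor of the same form. Lemma 11(a) gives $\mathbb E|F_i-1|^2\le1/99$ for $i=0,1$. So both lie in $[1/2,3/2]$ with probability at least $9/10$.

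If also $G_{11}>3C_0/z_0$, then $F(z_0)<0$. Since $F(0)=1$, there is a spurious eigenvalue in $(\sigma,\sigma+z_0)$ with probability bounded away from zero.

*Case $d\ge5$.* Put $k=\lceil\gamma^2\rceil$, so that $k\to\infty$ and $p+k=o(M)$. By Lemma 10(b), w.h.p. the singular values $y_i$ of $\mathbf S\mathbf E$ satisfy $y_k\ge ck^{-1/2}$. Condition on such an $\mathbf S$.

Conjugate the second determinant in Eq. (8) by $\mathbf S$, and use the SVD of $\mathbf S\mathbf E$. The polynomial $\det(I-z\mathbf T)$ then has the law of
$$\det(I-z\mathbf R_1-z\operatorname{diag}(y)G)$$
with a fixed matrix $\mathbf R_1$. Let $G_k$ be the leading $k\times k$ block of $G$. Let $q(z)$ be the trailing principal minor of order $M-k$ of the matrix above, a polynomial with $q(0)=1$. By the Schur complement formula, the determinant equals
$$q(z)\,z^k\,y_1\cdots y_k\,\det(J(z)-G_k),$$
where $J(z)$ is independent of $G_k$.

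Average the logarithm of the modulus over $|z|=r$. The average of $\log|q|$ is nonnegative. Lemma 11(b) and Fubini's theorem bound the contribution of the last factor from below by $\frac12\log k!-O_P(\sqrt k)$. By Jensen's formula, the zeros $z_j$ of $\det(I-z\mathbf T)$ satisfy
$$\sum_{|z_j|<r}\log\frac r{|z_j|}\ge k\log\frac{cr}{\sqrt k}+\frac12\log k!-O_P(\sqrt k)\ge k\Big(\log(cr)-\frac12\Big)-O_P(\sqrt k).$$
For a large fixed $r$, the right side diverges. Spectral exactness would keep the left side bounded w.h.p., because $0\notin\mathcal Z$. ∎

**Proof of Theorem 4.** The size of $\gamma$ is given by Lemma 10(a).

(a) For $N=M$, the computed eigenvalues are the roots $\lambda$ of $\det(\mathbf A-(\lambda-\sigma)\mathbf B)$, and this polynomial does not depend on $\sigma$. Choose $\sigma$ in the given interval, and apply the case $d=4$ above with a small $z_0$.

(b) We count the zeros of $\Phi(z)=\det((I-z\mathbf R_0)\Xi_M-z\mathbf EG')$. The columns of this matrix are independent, with Hermitian covariance
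$$\mathbf K_z=(I-z\mathbf R_0)(I-z\mathbf R_0)^*+|z|^2\mathbf E^2 .$$
Apply Lemma 11(b) after multiplying by $\mathbf K_z^{-1/2}$. For almost every $z$, this gives
$$\log|\Phi(z)|^2=\log M!+\log|\det(I-z\mathbf R_0)|^2+g(z)-L(z), \tag{10}$$
where
$$g(z)=\log\det(I+|z|^2\mathbf E_z\mathbf E_z^*),\qquad\mathbb E|L(z)|\le C\log M.$$

Since $d\ge5$, we have $\|\mathbf R_0\|_{\rm HS}^2\le C\sum_{j\le M}j^{-4/d}\le C\gamma^2$. On compact subsets of $\mathbb C\setminus\mathcal Z$, therefore,
$$\|\mathbf E_z\|\le Ch^2,\qquad\|\mathbf E_z-\mathbf E\|_{\rm HS}\le C\|\mathbf R_0\|_{\rm HS}\|\mathbf E\|\le C\gamma h^2 .$$
So $g/\gamma^2\to|z|^2$ uniformly on these sets.

In a small disc about a point of $\mathcal Z$, $\det(I-z\mathbf R_0)$ has a bounded number of zeros $\zeta_j$. The function $\log\det\mathbf K_z$ is subharmonic, because $\det\mathbf K_z$ is a sum of squared moduli of polynomials by the Cauchy–Binet formula. Hence $g+\sum_j\log|z-\zeta_j|^2$ is subharmonic in the disc. The maximum principle gives
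$$0\le g\le C\gamma^2-\sum_j\log|z-\zeta_j|^2.$$
It follows that $g/\gamma^2\to|z|^2$ in $L^1_{\rm loc}(\mathbb C)$.

Integrate Eq. (10) against $\Delta\varphi/(4\pi)$, with $\varphi\in C_c^\infty(\mathbb C)$. The result is
$$\sum_{\Phi(z_j)=0}\varphi(z_j)=O(1)+\frac{\gamma^2}\pi\int\varphi+o(\gamma^2)+O_P(\log M).$$
Since $\gamma^2\gg\log M$, approximating the indicator of the disc from above and below proves (b). ∎

## D Proofs of Propositions 1 and 5

Both proofs use the following observation. Suppose that $\ell\in H^*$ annihilates $\operatorname{sig}(\alpha\cdot x+\beta)$ for an open set of parameters. By analyticity it does so for all parameters. Differentiating in $\alpha$ at $\alpha=0$ shows that it annihilates all polynomials, so $\ell=0$.

**Proof of Proposition 1.** Regard $\ell$ as an element of $H^{-s}(\mathbb R^d)$ supported in $\overline\Omega$. First suppose that $\ell(1)=0$. The function $\beta\mapsto\ell(\phi)$ then decays exponentially. Its Fourier transform at frequency $r$ has modulus
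$$|\hat\ell(r\omega)|\,\frac{\pi}{t\sinh(\pi|r|/t)}.$$
The mean over $t$ of the square of the last factor is $\asymp|r|^{d-1-2s}$ for $|r|\ge1$, and is $O(r^{-2})$ for $|r|\le1$.

Integrate $\ell(\phi)^2$ over all $\beta\in\mathbb R$, and average over $\omega$ and $t$. By Plancherel's theorem and polar coordinates, the frequencies $|r|\ge1$ contribute an amount comparable to $\int_{|k|\ge1}|\hat\ell(k)|^2|k|^{-2s}\,dk$. The frequencies $|r|\le1$ contribute $O(\|\ell\|_{H^{-s-1}}^2)$, because $\hat\ell(0)=0$. Removing the range $|\beta|>\rho+1$ changes the result by the same order, since there $\phi$ or $1-\phi$ is $O(t^{s+1}e^{-t(|\beta|-\rho)})$ in $C^{s+1}(\overline\Omega)$. Thus
$$c\|\ell\|_{H^{-s}}^2-C\|\ell\|_{H^{-s-1}}^2\le\mathbb E\,\ell(\phi)^2\le C\|\ell\|_{H^{-s}}^2 .$$
Subtracting $\ell(1)$ times a point evaluation extends this to every $\ell$. The middle term vanishes only for $\ell=0$. Compactness of the embedding into $H^{-s-1}$, for distributions supported in $\overline\Omega$, therefore removes the lower-order term. ∎

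**Proof of Proposition 5(a).** Let $\mathcal Y=L^2(\Omega)\times L^2(\partial\Omega)$. The row weights identify $\mathbb R^M$ isometrically with the functions in $\mathcal Y$ that are constant on Voronoi cells. Let $\mathcal J$ denote piecewise constant interpolation, and put $u_w=\sum w_j\psi_j$. Then
$$\mathbf Aw=\mathcal J\mathcal L_\sigma u_w,\qquad\mathbf Bw=\mathcal J(u_w,0).$$
Extend $\mathbf A_\tau^\dagger$ and $Q=\mathbf A\mathbf A_\tau^\dagger$ by zero on the orthogonal complement of $\mathbb R^M$. By (F1), $\mathcal Sy=(\mathcal L_\sigma^{-1}y,0)$ is compact on $\mathcal Y$. Its nonzero eigenvalues and their multiplicities are those of $\mathcal R$. It suffices to prove that $\mathbf B\mathbf A_\tau^\dagger\to\mathcal S$ in norm, in probability.

For every $k$ we have $\|u_w\|_{C^k}\le C_k\sqrt N|w|$. For $k$ large in terms of $\kappa$, the Gagliardo–Nirenberg and Young inequalities give
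$$\|f-\mathcal Jf\|_{\mathcal Y}\le Ch\|f\|_{C^1}\le Ch^{1/2}\|f\|_{\mathcal Y}+Ch^{\kappa+1}\|f\|_{C^k}.$$
Let $\|y\|_{\mathcal Y}=1$ and $w=\mathbf A_\tau^\dagger y$, so that $\sqrt N|w|\le h^{-\kappa}$. Taking $f=\mathcal L_\sigma u_w$ and absorbing the first term gives $\|\mathcal L_\sigma u_w-Qy\|_{\mathcal Y}\le Ch^{1/2}$. Taking $f=(u_w,0)$ then gives
$$\|\mathbf B\mathbf A_\tau^\dagger-\mathcal SQ\|\le Ch^{1/2}.$$

For a continuous function $g$ of the parameters, take $w_j=g(\alpha_j,\beta_j)/N$. By the law of large numbers, $u_w\to u_g:=\mathbb E[g\psi]$ in $C^3(\overline\Omega)$. Also $\|Q^\perp\mathbf Aw\|_{\mathcal Y}\le\tau|w|\to0$. Hence $Q^\perp\mathcal L_\sigma u_g\to0$ in probability.

The observation at the start of this appendix shows that the functions $u_g$ are dense in $H$. So the functions $\mathcal L_\sigma u_g$ are dense in $\mathcal Y$. Compactness of $\mathcal S^*$ now gives $\|\mathcal SQ^\perp\|=\|Q^\perp\mathcal S^*\|\to0$ in probability. ∎

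**Proof of Proposition 5(b).** Give $H$ the inner product induced by Proposition 1, and use the deterministic matrices of Appendix C. Put $\Phi(z)=\det(\mathbf A-z\mathbf B)$. For independent neurons, expanding both determinants gives Andréief's identity
$$\mathbb E\,\Phi(z)\overline{\Phi(z')}=M!\,\det\big(\mathcal A(I-z\mathcal R)(I-z'\mathcal R)^*\mathcal A^*\big).$$
Let $\widetilde{\mathbb E}$ denote expectation under the density proportional to $\Phi(0)^2$. Since $\det(I-z\mathbf T)=\Phi(z)/\Phi(0)$, the choices $z'=0$ and $z'=z$ give
$$\widetilde{\mathbb E}\det(I-z\mathbf T)=\det(I-z\mathbf R_0),\qquad\widetilde{\mathbb E}|\det(I-z\mathbf T)|^2\le\det\mathbf K_z .$$
Therefore
$$\widetilde{\mathbb E}\,\Big|\frac{\det(I-z\mathbf T)}{\det(I-z\mathbf R_0)}-1\Big|^2\le\exp\big(|z|^2\|\mathbf E_z\|_{\rm HS}^2\big)-1 .$$
For $d\le3$, Lemma 6(c) shows that the right side tends to zero uniformly on compact subsets of $\mathbb C\setminus\mathcal Z$. The mean value inequality and Rouché's theorem complete the proof, as for Theorem 3. ∎
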